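# The Minimax Regret of Offline Optimization with Functional Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A model fitted to a static dataset can propose designs better than any it has seen, provided the objective has structure. Kuba, Uehara, Abbeel and Levine (2024) describe this structure by a functional graphical model (FGM). They state a regret bound that needs coverage only of clique marginals, together with a bound on the correlations between cliques. We show that this statement fails for three or more cliques, and we find the exact correlation threshold below which it can be repaired. We then introduce *anchored coverage*, which equals marginal coverage for product distributions and is never worse than joint coverage. Under it, we prove a regret bound with no correlation assumption, for arbitrarily overlapping cliques and an unknown data distribution. In the leading term, each clique pays only for its own coverage and its own model class. The remainder has order $1/n$, and it is the only term when labels are noiseless. Lower bounds for both terms determine the minimax regret at every sample size, up to factors depending only on the clique size. The guarantee extends to unknown graphs.

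## 1 INTRODUCTION

Suppose that a laboratory has measured a library of protein variants and must now propose a better one without further experiments. In such data-driven optimization (DDO) problems, the best design is rarely in the library. But if the objective is a sum of terms that each involve few variables, a good design can be assembled from parts observed in different examples.

Kuba et al. (2024) formalize this idea with FGMs. Their main theorem bounds the regret by a product of three factors: a correlation term, the worst coverage of any clique, and the total complexity of all cliques. The correlation term is infinite as soon as two overlapping cliques can both represent the same nonconstant function of a shared variable. The product form also charges a poorly covered clique for the complexity of every other clique. This leaves a basic question open: *to what extent does optimization with an FGM really split into one statistical problem per clique?*

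Our answer is that it splits to first order in the sample size, but not to second order. Take $m$ cliques of bounded size, model classes of sizes $M_C$, coverage $K$, noise level $\tau\le1$ and $n$ samples. Under the conditions of Corollary 1, the minimax regret has order

$$
\min\Big\{m,\ \ \tau\sum_C\sqrt{\frac{K\log M_C}{n}}+\frac{mK\sum_C\log M_C}{n}\Big\}.
$$

The first sum would be incurred even if the value of each clique were measured separately. The second comes from confounding between cliques under an unknown data distribution.

We make four contributions. First, we define anchored coverage and give an algorithm attaining this rate, with a separate coverage constant for each clique (Theorem 1). Second, we prove matching lower bounds (Theorem 2) and show that the least-squares method misses the rate. Third, we give a counterexample to the earlier theorem and repair it up to a sharp threshold (Theorem 3). Lastly, we remove the need to know the graph (Theorem 4).

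## 2 RELATED WORK

**Functional Graphical Models.** The closest result is Theorem 2 of Kuba et al. (2024), which is restated as the basis of Cliqueformer (Kuba, Abbeel and Levine, 2024). We know of no later improvement of it.

**Additive Models Under Distribution Shift.** Dong and Ma (2023) study extrapolation of additive predictors with discrete or Gaussian features. Simchowitz et al. (2023) treat two components with general classes, and show that the complexity of one affects the other only at lower order. They assume a bounded joint density ratio and a conditional completeness property of the classes. We need neither. Oracle properties for particular additive classes are older (e.g., Mammen and Yu, 2007).

**Offline Bandits.** Pessimism over a confidence set, and the single-policy square-root coverage it yields, are standard (Xie et al., 2021; Rashidinejad et al., 2021). Di et al. (2026) characterize the sample complexity of convex reward classes under a known behavior policy, up to doubly logarithmic factors. Our classes are not convex, and our second-order lower bound uses the fact that the data distribution is unknown. For product distributions, the weights in our analysis extend those of Swaminathan et al. (2017) for slates and of Cortez-Rodriguez et al. (2023) for low-order interference. Those estimators require the data distribution, while our algorithm never computes the weights.

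**Linear Functionals.** We use the anchored decomposition of a function (Kuo et al., 2010). Testing along the shortest vector of a convex set comes from minimax linear estimation (Donoho, 1994), and localizing that set to make the bias second order follows the idea of Hirshberg and Wager (2021). Our second lower bound is in the spirit of Robins and Ritov (1997) and Cai and Guo (2017).

## 3 PRELIMINARIES

Designs lie in a product $\mathcal X=\prod_{i\in\mathcal V}\mathcal X_i$ of measurable spaces. A graph on the finite set $\mathcal V$ has maximal cliques $\mathcal C$, with $m=|\mathcal C|$ and $k=\max_C|C|$. The objective is $f(x)=\sum_{C\in\mathcal C}f_C(x_C)$.

We observe $n$ i.i.d. pairs $(x,y)$, where $x\sim p$ and $y=f(x)+\xi$. The noise satisfies $\mathbb E[e^{s\xi}\mid x]\le e^{s^2\tau^2/2}$ for all real $s$, so $\tau=0$ means exact labels. The learner knows $\tau$ but not $p$. It selects $\hat\pi$ from a class $\Pi$ of distributions on $\mathcal X$, aiming to maximize $J(\pi)=\mathbb E_\pi f$. We assume that maxima over $\Pi$ are attained, and write $\pi^\star$ for a maximizer of $J$.

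**Assumption 1.** Each $f_C$ belongs to a known finite class $\mathcal F_C$ of functions $\mathcal X_C\to[-1,1]$.

Kuba et al. (2024) assume in addition that the classes are centered under $p$, and that members of different classes have correlation at most $\sigma$. For the policy $\hat\pi_{\rm LS}$ that maximizes the least-squares fit, they state that with probability $1-\delta$ the regret is at most a problem-dependent constant times

$$
\frac1{\sqrt{1-\sigma}}\cdot\max_{\pi\in\Pi}\max_C\Big\|\frac{d\pi_C}{dp_C}\Big\|_\infty\cdot\sqrt{\frac{m\sum_C\log(|\mathcal F_C|/\delta)}{n}}. \tag{1}
$$

**Notation.** The marginals on $x_T$ are $p_T$ and $\pi_T$. Let $\mathcal F=\prod_C\mathcal F_C$. A tuple in $\mathcal F$, or a difference of two tuples, is evaluated by summing its components. For $\delta\in(0,1)$ and $A\subseteq\mathcal C$, put

$$
h_C=\log\frac{4m|\mathcal F_C|}{\delta},\qquad h_A=\sum_{C\in A}h_C,\qquad H=h_{\mathcal C},\qquad L=\log\frac{4|\mathcal F|}{\delta}\le H .
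$$

We write $P$ and $P_n$ for the population and sample means, $\langle u,v\rangle_n=P_n(uv)$, and $\|\cdot\|_p,\|\cdot\|_n$ for the corresponding $L^2$ norms. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants.

## 4 ANCHORED COVERAGE

We first explain why a new notion of coverage is needed, then define it and describe the algorithm. All proofs are in Appendix B.

### 4.1 Coverage of Hybrid Designs

**Proposition 1.** *For every $m\ge3$, there are two noiseless problems with the same $p$, $\mathcal F$ and $\Pi$ that satisfy all the hypotheses of (1), with $\sigma=1/(m-1)$ and coverage factor at most $3$. For every $n$, every learner has regret $2m$ with probability at least $1/2$ on one of them.*

So no constant makes (1) true. Its proof uses an upper bound on the covariances between cliques where a lower bound is required. Weak negative correlations can add up and cancel the whole signal.

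What the data must reveal is the effect of changing a clique while the rest of the design stays fixed.

**Definition 1 (Anchored Coverage).** An *anchor* for $\pi$ is a pair $(X,X')$ of random designs, coupled in any way, with $X\sim\pi$. For $T\subseteq\mathcal V$, let $\mu_T$ be the law of the *hybrid* $X^T=(X_T,X'_{-T})$. We call $\pi$ *$(K_C)$-covered* if it has an anchor such that

$$
\mu_T\le K_C\,p\qquad\text{for all }C\in\mathcal C\text{ and all }T\subseteq C,\text{ including }T=\emptyset .
$$

The anchor only has to exist. The learner knows neither it nor the constants $K_C$.

**Lemma 1 (Comparison of Coverage Notions).**

1. *Every $\pi\ll p$ is covered with $K_C=\|d\pi/dp\|_\infty$.*
2. *If $\pi$ is $(K_C)$-covered, then $\pi_C\le K_Cp_C$ for every $C$. The converse holds when $p$ is a product distribution.*
3. *If $\mathcal X$ is finite, $p>0$, and $p(x_i\mid x_{-i})\ge\alpha$ for all $i$ and $x$, then every $\pi$ is covered with $K_C=\alpha^{-|C|}$.*

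Part 2 includes uniform and standard Gaussian data. Part 3 allows strong dependence. It gives dimension-free coverage for any Ising model with bounded total field and coupling at each site, at any fixed temperature. Anchored coverage can also be finite when the target design lies outside the support of $p$, as in Appendix B.4.

### 4.2 DDO via Local Tests

We build a confidence set by testing residuals. A model $\bar f$ *passes the test* $(v,h)$, where $v\in\mathbb R^n$ and $h>0$, if

$$
|\langle v,y-\bar f\rangle_n|\le2\tau\|v\|_n\sqrt{h/n}.
$$

Let $\mathcal G=\{\bar f-\bar f':\bar f,\bar f'\in\mathcal F\}$ be the set of tuples of differences.

**Algorithm 1 (DDO with Local Tests).**

1. Form $\mathcal G_0=\{g\in\mathcal G:\|g\|_n\le4\tau\sqrt{L/n}\}$.
2. For each nonempty $A\subseteq\mathcal C$ and each $g\in\mathcal G_0$, evaluate the set $\{g'\in\mathcal G_0:g'_C=g_C\text{ for all }C\in A\}$ on the sample. Let $u_{A,g}\in\mathbb R^n$ be the shortest vector in its convex hull.
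3. Let $\widehat{\mathcal F}$ be the set of models that pass every *global* test $(g,L)$, $g\in\mathcal G$, and every *local* test $(u_{A,g},h_A)$.
4. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\min_{\bar f\in\widehat{\mathcal F}}\mathbb E_\pi\bar f$, or any policy if $\widehat{\mathcal F}$ is empty.

The vector $u_{A,g}$ is the part of an error on the cliques in $A$ that the other cliques cannot conceal. It depends on $g$ only through $(g_C)_{C\in A}$, which is why its test pays only for $h_A$.

## 5 EACH CLIQUE PAYS FOR ITSELF TO FIRST ORDER

### 5.1 Regret Guarantees

**Theorem 1 (Clique-wise Regret).** *Under Assumption 1, let $p$ be arbitrary and let $\pi\in\Pi$ be $(K_C)$-covered. With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
J(\pi)-J(\hat\pi)\ \lesssim\ \underbrace{\Gamma\,\tau\sum_{C\in\mathcal C}\sqrt{\frac{K_Ch_C}{n}}}_{\text{clique-wise term}}\ +\ \underbrace{6^k(1+\tau)\,\frac Hn\sum_{C\in\mathcal C}K_C}_{\text{confounding term}},
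$$

*where $\Gamma=3^k$. If $p$ is a product distribution, this holds with $\Gamma=1$ and $K_C=\|d\pi_C/dp_C\|_\infty$.*

There is no condition on centering, on correlations, or on the number of cliques sharing a variable. Variables that belong to exactly the same cliques can be merged. Hence one may take $k=1$ for disjoint cliques, and $k\le3$ for a chain in which only consecutive cliques overlap.

**Clique-wise term.** For product data, the theorem uses the same density ratios as (1), and only those of the comparator. With $K=\max_CK_C$ we have $\sum_C\sqrt{K_Ch_C}\le\sqrt{KmH}$. Up to the $\log m$ in $h_C$, this improves on (1) by a factor $\sqrt K$, and by more when the cliques are unequal. It remains valid when $\sigma=1$.

**Confounding term.** The coverage of one clique multiplies the complexity of another only at order $1/n$. With exact labels, which is the basic setting of Kuba et al., the first term vanishes. The regret then decays as $1/n$ rather than $1/\sqrt n$.

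### 5.2 Both Terms Are Necessary

**Theorem 2 (Lower Bounds).** *Fix a graph, a sample size $n$ and integers $M_C\ge2$. In each case below, there are finite spaces $\mathcal X_i$, classes with $|\mathcal F_C|\le M_C$, a policy class $\Pi$, and a family of problems satisfying Assumption 1. Every learner incurs the stated regret with probability at least $1/7$ on some problem in the family.*

*(a) For any integers $K_C\ge2$, the regret is*

$$
\gtrsim\ \sum_C\min\Big\{1,\ \tau\sqrt{K_C\log M_C/n}\Big\}.
$$

*Here $p$ is uniform and every policy in $\Pi$ is $(K_C)$-covered. The bound persists if each $f_C(x_C)$ is observed separately with independent $\mathcal N(0,\tau^2)$ noise.*

*(b) Suppose that $m\ge2$, that each clique has a variable belonging to no other clique, and that all $M_C\ge128m^2$. For any $K\ge10$, the regret is*

$$
\gtrsim\ m\min\Big\{1,\ \frac Kn\sum_C\log M_C\Big\}.
$$

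*Here the labels are noiseless and every policy in $\Pi$ is covered with $K_C=K$.*

The chain of triangles studied by Kuba et al. satisfies the graph condition in (b).

Consider all problems on a given graph with $|\mathcal F_C|\le M_C$, noise level $\tau$, and $\pi^\star$ covered with $K_C=K$. Let $R_n^\star$ be the infimum of the regrets that a learner can guarantee with probability $0.9$ on all of them.

**Corollary 1 (Minimax Regret).** *Under the conditions of Theorem 2(b), with $K$ an integer and $0\le\tau\le1$, we have for every $n$*

$$
\mathsf R\lesssim R_n^\star\lesssim6^k\,\mathsf R,\qquad \mathsf R=\min\Big\{m,\ \tau\sum_C\sqrt{\frac{K\log M_C}n}+\frac{mK\sum_C\log M_C}{n}\Big\}.
$$

### 5.3 Relation with Least Squares

A better analysis of the original method could not give Theorem 1.

**Proposition 2.** *For every sufficiently large integer $K$ and all $n\ge n_0(K)$, there is a problem with two overlapping cliques, product data and $\tau=1$ on which the following holds. With probability at least $0.9$, the regret of $\hat\pi_{\rm LS}$ is $\gtrsim K/\sqrt n$. With probability at least $0.9$, the regret of Algorithm 1 is $\lesssim\sqrt{K/n}$.*

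### 5.4 Relation with the Correlation Assumption

For dependent data, anchored coverage can be more demanding than marginal coverage. The same algorithm also has a guarantee under marginal coverage. Let $V_C=\|d\pi_C/dp_C\|_p^2$, which is at most $\|d\pi_C/dp_C\|_\infty$, and let $B=\max_{\bar f\in\mathcal F}\|\bar f\|_\infty\le m$.

**Theorem 3 (Sharp Correlation Threshold).** *Under Assumption 1, suppose that*

$$
|\mathrm{Cov}_p(g_C,g_{C'})|\le\sigma\sqrt{\mathrm{Var}_p(g_C)\,\mathrm{Var}_p(g_{C'})}\qquad\text{for all }g\in\mathcal G,\ C\ne C'.
$$

*If $\sigma(m-1)<1$, then for each $\pi\in\Pi$, with probability at least $1-\delta$,*

$$
J(\pi)-J(\hat\pi)\lesssim(\tau+B)\sqrt{\frac{L\sum_CV_C}{(1-(m-1)\sigma)\,n}} .
$$

*If $m\ge3$ and $\sigma(m-1)\ge1$, no learner has vanishing regret under these hypotheses, even with $V_C\le3$.*

The hypothesis concerns differences of models, as does the corresponding step in the proof of (1). The range $B$ is displayed here, whereas (1) leaves such factors in its constant. Appendix B.1 shows that this constant must grow with $m$ even when $\sigma=0$.

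## 6 UNKNOWN GRAPHS

The graph need not be known or recovered. Let $\Phi$ be a finite dictionary of functions with values in $[-1,1]$. Each depends on a known set of at most $k$ variables, called its *scope*. Suppose that $f$ is a sum of $m$ unknown members of $\Phi$, and put $h=\log(2^{k+2}|\Phi|/\delta)$.

**Theorem 4 (Regret with an Unknown Graph).** *A variant of Algorithm 1 has the following property. If $\pi\in\Pi$ has an anchor with $\mu_T\le Kp$ for every subset $T$ of every scope, then with probability at least $1-\delta$,*

$$
J(\pi)-J(\hat\pi)\lesssim3^k\tau m\sqrt{\frac{Kh}n}+5^k(1+\tau)\frac{m^2Kh}{n}.
$$

With $M$ candidate functions for each $k$-subset of $d$ variables, $h\le\log(4M/\delta)+k\log(2d)$. Not knowing the graph therefore adds only $k\log(2d)$ to the complexity of each clique.

## 7 CONCLUSION

Under anchored coverage, an FGM splits offline optimization into one statistical problem per clique, up to a confounding term of order $1/n$ that cannot be removed in general. Several questions remain. Algorithm 1 enumerates models and is not computationally efficient. We have not shown that the exponential factors in $k$ are necessary. Finally, our lower bound for the confounding term uses an unknown dependent distribution, and that term may be smaller when $p$ is known or is a product.

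## References

- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*.
- Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*.
- Di, Q., Zhao, Q., Ji, K. and Gu, Q. (2026). Decision-entropy modulus: Sharp complexity characterizations for offline bandits. arXiv:2612.44285.
- Dong, K. and Ma, T. (2023). First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics*.
- Kuba, J. G., Abbeel, P. and Levine, S. (2024). Cliqueformer: Model-based optimization with structured transformers. arXiv:2410.13106.
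- Kuba, J. G., Uehara, M., Abbeel, P. and Levine, S. (2024). Functional graphical models: Structure enables offline data-driven optimization. *AISTATS*. arXiv:2401.05442.
- Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Woźniakowski, H. (2010). On decompositions of multivariate functions. *Mathematics of Computation*.
- Mammen, E. and Yu, K. (2007). Additive isotone regression. arXiv:0709.0888.
- Rashidinejad, P., Zhu, B., Ma, C., Jiao, J. and Russell, S. (2021). Bridging offline reinforcement learning and imitation learning: A tale of pessimism. *NeurIPS*.
- Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*.
- Simchowitz, M., Ajay, A., Agrawal, P. and Krishnamurthy, A. (2023). Statistical learning under heterogeneous distribution shift. arXiv:2302.13934.
- Swaminathan, A. et al. (2017). Off-policy evaluation for slate recommendation. *NeurIPS*.
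- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P. and Agarwal, A. (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.

## A Auxiliary Facts

**Bernstein's inequality.** For a fixed function $\phi$ with $|\phi|\le b$, with probability at least $1-2e^{-t}$,

$$
|P\phi-P_n\phi|\le\sqrt{2tP\phi^2/n}+bt/n. \tag{2}
$$

If $0\le\phi\le b$, the right side is at most $P\phi/2+2bt/n$. In that case (2) implies

$$
P\phi\le2P_n\phi+4bt/n,\qquad P_n\phi\le2P\phi+2bt/n. \tag{3}
$$

**Testing.** Any test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. Also, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$.

## B Omitted Proofs

### B.1 Proof of Proposition 1

Take the edgeless graph on $m$ variables. Under $p$, let $x$ be a uniformly random arrangement of $\lfloor m/2\rfloor$ entries $+1$, equally many entries $-1$, and one zero if $m$ is odd. Let $\mathcal F_j=\{x_j,-x_j\}$, and let $\Pi$ consist of the point masses at $\mathbf 1$ and $-\mathbf 1$.

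The classes are centered and bounded by $1$. The coordinates are exchangeable and sum to zero, so distinct coordinates have correlation $-1/(m-1)$. The coverage factor is $m/\lfloor m/2\rfloor\le3$.

Both objectives $f=\pm\sum_jx_j$ give the label $0$ almost surely. They have opposite optimal policies, and the wrong choice costs $2m$. ∎

*The constant when $\sigma=0$.* Let $m$ be even, $n\ge m$ and $\eta=1/(2n)$. Mix the distribution above, with weight $1-\eta$, and the uniform law on $\{\pm2\cdot\mathbf 1\}$, with weight $\eta$. Put $\phi(\pm2)=\pm1$ and $\phi(\pm1)=\pm\epsilon$, where $\epsilon^2=(m-1)/(2n-1)$.

The classes $\{\pm\phi(x_j)\}$ are centered, and they are uncorrelated because $\eta-(1-\eta)\epsilon^2/(m-1)=0$. The coverage factor is still at most $3$. With probability at least $1/2$ the second component is never sampled, and then $f=\pm\sum_j\phi(x_j)$ give identical data. So, for one of the two signs, the regret is $2m\epsilon\gtrsim m^{3/2}/\sqrt n$ with probability at least $1/4$. For fixed $\delta$, (1) has order $m/\sqrt n$.

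### B.2 Proof of Lemma 1

For part 1, take $X'=X$. For the first claim of part 2, take the $C$-marginal of $\mu_C\le K_Cp$.

For the remaining claims, let $X'\sim p$ be independent of $X$, so that $\mu_T=\pi_T\otimes p_{-T}$. If $p$ is a product and $\pi_C\le K_Cp_C$, then $\pi_T\le K_Cp_T$ for $T\subseteq C$, and hence $\mu_T\le K_Cp$.

In part 3, the conditional probability of $x_i$ given any set of other coordinates is an average of full conditionals, so it is at least $\alpha$. The chain rule gives $p(x_T\mid x_{-T})\ge\alpha^{|T|}$. Therefore $\mu_T(x)\le p_{-T}(x_{-T})\le\alpha^{-|T|}p(x)$. ∎

### B.3 Proof of Theorem 1

We first control the confidence set. We then expand the value of a policy into local differences, express each difference on the sample, and apply the local tests.

**Lemma 2 (Confidence Set).** *With probability at least $1-\delta/2$, we have $f\in\widehat{\mathcal F}$. On this event, there is $g\in\mathcal G_0$ such that*

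$$
J(\pi)-J(\hat\pi)\le\mathbb E_\pi g,\qquad \|u_{A,g}\|_n\le4\tau\sqrt{h_A/n}\quad\text{for all nonempty }A\subseteq\mathcal C.
$$

*Proof.* Condition on the inputs, which determine all the tests. By the sub-Gaussian tail bound, $f$ fails a test $(v,h)$ with probability at most $2e^{-2h}$. There are at most $|\mathcal F|^2$ global tests, and at most $\prod_{C\in A}|\mathcal F_C|^2$ distinct local tests for each $A$. The total failure probability is at most

$$
\frac{\delta^2}8+2\sum_{A\ne\emptyset}\Big(\frac\delta{4m}\Big)^{2|A|}\le\frac{\delta^2}8+2\big(e^{\delta^2/16}-1\big)\le\frac\delta2 .
$$

Suppose $f\in\widehat{\mathcal F}$. Let $\bar f$ minimize $\mathbb E_\pi\bar f$ over $\widehat{\mathcal F}$, and put $g=f-\bar f$. By the choice of $\hat\pi$,

$$
J(\hat\pi)\ge\min_{f'\in\widehat{\mathcal F}}\mathbb E_{\hat\pi}f'\ge\mathbb E_\pi\bar f ,
$$

which gives the first inequality.

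Both $f$ and $\bar f$ pass every test $(v,h)$ of the algorithm, so $|\langle v,g\rangle_n|\le4\tau\|v\|_n\sqrt{h/n}$. The test $(g,L)$ shows that $g\in\mathcal G_0$. Then $g$ lies in the convex set whose shortest vector is $u=u_{A,g}$. Hence $\|u\|_n^2\le\langle u,g\rangle_n\le4\tau\|u\|_n\sqrt{h_A/n}$. ∎

**The anchored expansion.** Fix an anchor for $\pi$ as in Definition 1. A *face* is a subset of a clique, possibly empty, so there are at most $m2^k$ faces. For a face $S$, put

$$
A(S)=\{C\in\mathcal C:S\subseteq C\},\qquad K_S=\min_{C\in A(S)}K_C .
$$

For any function $\phi$ and any $S\subseteq\mathcal V$, define

$$
\Delta_S\phi=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\phi(X^T).
$$

Möbius inversion gives $\phi(X)=\sum_{S\subseteq\mathcal V}\Delta_S\phi$. If $\phi$ does not depend on some $i\in S$, the terms $T$ and $T\cup\{i\}$ cancel, and $\Delta_S\phi=0$. Thus, for $g\in\mathcal G$,

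$$
\mathbb E_\pi g=\sum_{S\text{ face}}\mathbb E\Delta_Sg,\qquad \Delta_Sg=\sum_{C\in A(S)}\Delta_Sg_C,\qquad|\Delta_Sg|\le2^{|S|+1}|A(S)|. \tag{4}
$$

For each face $T$, choose a density $r_T=d\mu_T/dp$ with values in $[0,K_T]$, and set

$$
w_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}r_T .
$$

For $T\subseteq S$ we have $K_T\le K_S$ and $Pr_T^2\le K_S$. Therefore, for every bounded $\phi$,

$$
\mathbb E\Delta_S\phi=P(w_S\phi),\qquad\|w_S\|_\infty\le2^{|S|}K_S,\qquad\|w_S\|_p\le2^{|S|}\sqrt{K_S}. \tag{5}
$$

**Groupings.** A *grouping* consists of at most $m2^k$ nonempty sets $A_j\subseteq\mathcal C$ and weights $\lambda_{S,j}\ge0$ such that

- $\sum_j\lambda_{S,j}=1$ for every face $S$, and
- $\lambda_{S,j}=0$ unless $A(S)\subseteq A_j$.

Fix a grouping that does not depend on the data, and put $W_j=\sum_S\lambda_{S,j}w_S$.

For $g\in\mathcal G$, let $E_g=\{x:|g(x)|>\tau\}$ and $\tilde g=g\,\mathbf 1_{E_g^c}$. Set $t=(k+2)H$. Let $\Omega$ be the event that (2) holds for all the functions

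$$
\mathbf 1_{E_g},\qquad\tilde g^2,\qquad w_S\tilde g,\qquad W_j^2,
$$

each with $b$ equal to its supremum norm. There are at most $3m2^k|\mathcal F|^2$ of them, and none depends on the data. Since $e^{-H}\le\delta/(4m|\mathcal F|)\le1/4$, the event $\Omega$ fails with probability at most $6m2^k|\mathcal F|^2e^{-t}\le\delta/2$.

**Lemma 3 (Transfer to the Sample).** *On $\Omega$, for every $g\in\mathcal G_0$ and every face $S$,*

$$
\big|\mathbb E\Delta_Sg-\langle w_S,g\rangle_n\big|\lesssim\varepsilon_S:=4^{|S|}K_S\,|A(S)|\,(1+\tau)\,t/n .
$$

*Proof.* We have $P_ng^2\le16\tau^2t/n$. This gives

$$
P_n(E_g)\le16t/n,\qquad P_n|g-\tilde g|\le16\tau t/n,\qquad P_n\tilde g^2\le16\tau^2t/n .
$$

For $\tau>0$, the first two follow from $\mathbf 1_{E_g}\le g^2/\tau^2$ and $|g|\mathbf 1_{E_g}\le g^2/\tau$. For $\tau=0$, all three hold because $g$ vanishes on the sample. By (3), $P(E_g)\lesssim t/n$ and $P\tilde g^2\lesssim\tau^2t/n$.

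Using (5), write

$$
\mathbb E\Delta_Sg-\langle w_S,g\rangle_n=\mathbb E[\Delta_Sg-\Delta_S\tilde g]+(P-P_n)(w_S\tilde g)-P_n\big(w_S(g-\tilde g)\big).
$$

The variable in the first term is zero unless some hybrid $X^T$ with $T\subseteq S$ lies in $E_g$. This has probability at most $2^{|S|}K_SP(E_g)$. By (4) and $|\tilde g|\le\tau$, the variable is bounded by $2^{|S|}(2|A(S)|+\tau)$. So the first term is $\lesssim\varepsilon_S$ in absolute value.

By (2), the absolute value of the second term is at most

$$
2^{|S|}K_S\big(\sqrt{2tP\tilde g^2/n}+\tau t/n\big)\lesssim2^{|S|}K_S\,\tau t/n .
$$

That of the third is at most $2^{|S|}K_S\cdot16\tau t/n$. ∎

**Applying the local tests.** Work on the intersection of $\Omega$ and the event of Lemma 2, and take $g$ from that lemma.

Fix $j$. The vector $u_{A_j,g}$ is a convex combination of elements $g'\in\mathcal G_0$ that agree with $g$ on the cliques in $A_j$. If $\lambda_{S,j}>0$, then $A(S)\subseteq A_j$, so (4) gives $\Delta_Sg'=\Delta_Sg$ for each such $g'$. Averaging Lemma 3 over them yields

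$$
\big|\mathbb E\Delta_Sg-\langle w_S,u_{A_j,g}\rangle_n\big|\lesssim\varepsilon_S .
$$

Multiply by $\lambda_{S,j}$ and sum over $S$ and $j$. By (4), Cauchy–Schwarz and Lemma 2,

$$
\mathbb E_\pi g\lesssim\tau\sum_j\|W_j\|_n\sqrt{h_{A_j}/n}+\sum_S\varepsilon_S .
$$

By (3), $\|W_j\|_n\lesssim\|W_j\|_p+\|W_j\|_\infty\sqrt{t/n}$. Since $h_{A_j}\le t$, the supremum norms contribute at most a constant times

$$
\frac{\tau t}n\sum_j\|W_j\|_\infty\le\frac{\tau t}n\sum_S2^{|S|}K_S\le\sum_S\varepsilon_S .
$$

Moreover, $\sum_S4^{|S|}K_S|A(S)|\le\sum_CK_C\sum_{S\subseteq C}4^{|S|}\le5^k\sum_CK_C$, and $(k+2)5^k\lesssim6^k$. Hence, with probability at least $1-\delta$,

$$
J(\pi)-J(\hat\pi)\lesssim\frac\tau{\sqrt n}\sum_j\|W_j\|_p\sqrt{h_{A_j}}+6^k(1+\tau)\frac Hn\sum_CK_C . \tag{6}
$$

It remains to choose the grouping.

**Arbitrary $p$.** Give each face $S$ its own group, with set $A(S)$ and weight $1$. By (5), the sum over $j$ in (6) is at most

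$$
\sum_S2^{|S|}\sqrt{K_S}\sum_{C\supseteq S}\sqrt{h_C}\le\sum_C3^{|C|}\sqrt{K_Ch_C}.
$$

**Product $p$.** Use the independent anchor $X'\sim p$, for which $r_T=d\pi_T/dp_T$. Integrating $r_T$ over $x_i\sim p_i$ gives $r_{T\setminus\{i\}}$. So $w_S$ depends only on $x_S$ and integrates to zero in each of those coordinates. The functions $w_S$ are therefore orthogonal. Since $\sum_{S\subseteq C}w_S=r_C$,

$$
\sum_{S\subseteq C}\|w_S\|_p^2=Pr_C^2\le K_C. \tag{7}
$$

Order the cliques so that $a_j=\sqrt{K_{C_j}/h_{C_j}}$ is nonincreasing, and put $a_{m+1}=0$. Let $A_j=\{C_1,\dots,C_j\}$, let $j(S)$ be the largest index with $S\subseteq C_{j(S)}$, and set

$$
\lambda_{S,j}=\frac{a_j-a_{j+1}}{a_{j(S)}}\,\mathbf 1\{j\ge j(S)\}.
$$

These weights telescope to $1$, and $A(S)\subseteq A_j$ whenever $j\ge j(S)$. So this is a grouping. By orthogonality and (7),

$$
\|W_j\|_p^2\le(a_j-a_{j+1})^2\sum_{i\le j}\frac{K_{C_i}}{a_i^2}=(a_j-a_{j+1})^2\,h_{A_j}.
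$$

The sum over $j$ in (6) is thus at most

$$
\sum_j(a_j-a_{j+1})h_{A_j}=\sum_ja_jh_{C_j}=\sum_C\sqrt{K_Ch_C}.\qquad∎
$$

### B.4 Proofs of Theorem 2 and Corollary 1

**Part (a).** We use Assouad's method, after distributing an independent problem over the variables of each clique. Assume $\tau>0$, since otherwise there is nothing to prove.

Let $D_C=\lfloor\log_2M_C\rfloor$. Variable $i$ is a tuple $(x_{i,C})_{C\ni i}$ with $x_{i,C}\in\mathbb Z_{D_C}\times\mathbb Z_{K_C}$, and $p$ is uniform. The sums $(s_C,a_C)=\sum_{i\in C}x_{i,C}$ are independent and uniform. For maps $\theta_C:\mathbb Z_{D_C}\to\{0,1\}$, define

$$
f_C=\epsilon_C\mathbf 1\{a_C=\theta_C(s_C)\},\qquad\epsilon_C=\min\Big\{1,\ \tau\sqrt{D_CK_C/(2n)}\Big\}.
$$

Each class has $2^{D_C}\le M_C$ members. The noise is $\mathcal N(0,\tau^2)$.

Let $\Pi=\{\pi_\theta\}$, where $d\pi_\theta/dp=\prod_CK_C\mathbf 1\{a_C=\theta_C(s_C)\}$. By maximality, every clique $C'\ne C$ has a variable outside $C$. So, given $x_C$, the sums for the cliques $C'\ne C$ remain independent and uniform. The $C$-marginal of $\pi_\theta$ therefore has density at most $K_C$, and Lemma 1 gives the coverage claim.

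If the truth is $\theta$, then $\pi_\theta$ is optimal, and the regret of $\pi_{\hat\theta}$ is

$$
R=\sum_C\frac{\epsilon_C}{D_C}\,\big|\{s:\hat\theta_C(s)\ne\theta_C(s)\}\big| .
$$

Flipping one bit of $\theta_C$ changes $f_C$ by $\pm\epsilon_C$ on an event of probability $2/(D_CK_C)$. With either aggregate or separate observations, the KL divergence between the two datasets is $n\epsilon_C^2/(D_CK_C\tau^2)\le1/2$. Under a uniform prior, each bit is thus wrong with probability at least $1/4$, and $\mathbb ER\ge\frac14\sum_C\epsilon_C$. Since $R\le\sum_C\epsilon_C$, we have $R\ge\frac18\sum_C\epsilon_C$ with probability at least $1/7$. The same holds for some fixed $\theta$.

**Part (b).** Keep one private variable $x_j$ in each clique and make all other variables constant. If $m$ is odd, also discard a clique with the smallest $M_C$, by making its variable constant and its class $\{0\}$. This changes $m$ and $\sum_C\log M_C$ by factors of at most $3/2$, so we may assume that $m$ is even. Put

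$$
N_j=\lfloor M_j/2\rfloor\ge64m^2,\quad\Lambda=\sum_j\log N_j,\quad\eta=\min\Big\{1,\frac\Lambda{4n}\Big\},\quad q=\min\Big\{1,\frac{K\eta}{10}\Big\}\ge\eta .
$$

*Objectives.* The variable $x_j$ is either a *number* in $\{-1,0,1\}$ or a *tag* in $\{-1,0,1\}^{N_j}$. The parameters are a sign $\theta$ and indices $\nu_j\in\{1,\dots,N_j\}$. Set $f_j(a)=\theta a/2$ on a number $a$, and $f_j(s)=s_{\nu_j}$ on a tag $s$. Each class has $2N_j\le M_j$ members.

*Data.* Let $U$ be uniform on the vectors in $\{\pm1\}^m$ with sum zero. For $\omega\in\{\pm1\}$ and $b\in\{-1,0,1\}$, define $Q_{\omega,b}$ as follows:

1. Draw a position $I$ with $\Pr(I=j)=\log N_j/\Lambda$.
2. Place at $I$ a uniform tag subject to $s_{\nu_I}=b$.
3. Fill the other $m-1$ positions with uniform signs subject to having sum $\omega$.

Under $Q_{\omega,b}$ the label is $\theta\omega/2+b$. Writing $\mathsf d_x$ for the point mass at $x$, let

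$$
p=(1-\eta)\mathsf d_{\mathbf 0}+\frac\eta5\Big[U+\sum_{\omega=\pm1}\big(Q_{\omega,0}+Q_{\omega,-\theta\omega}\big)\Big].
$$

*Policies.* Let $\Pi=\{\pi_+,\pi_-\}$, where $\pi_\pm=(1-q)\mathsf d_{\mathbf 0}+q\,\mathsf d_{\pm\mathbf 1}$. Choosing the sign opposite to $\theta$ costs $qm\ge m\min\{1,K\Lambda/(40n)\}$. This has the claimed order, because $\log N_j\ge\frac12\log M_j$.

*Coverage.* For $\pi_+$, let $X'=\mathbf 0$ when $X=\mathbf 0$, and otherwise draw $X'\sim Q_{-1,0}$. Each relevant hybrid is either $X'$ itself or $X'$ with one coordinate $j$ replaced by $X_j$. Setting coordinate $j$ of a draw from $Q_{-1,0}$ to $+1$ has three possible effects.

- If the coordinate was $+1$, nothing changes. This part of the law is at most $Q_{-1,0}$.
- If it was $-1$, the signs now sum to $+1$. The map is injective, and there are equally many sign patterns with sums $-1$ and $+1$. This part is at most $Q_{1,0}$.
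- If it was the tag, the result has law $U(\cdot\mid x_j=1)\le2U$.

Every relevant hybrid law is therefore at most

$$
(1-q)\mathsf d_{\mathbf 0}+2q\,(U+Q_{-1,0}+Q_{1,0})\le Kp,
$$

because $q\ge\eta$ and $2q\le K\eta/5$. The argument for $\pi_-$ is symmetric, starting from $Q_{1,0}$.

*Indistinguishability.* Draw the $\nu_j$ independently and uniformly, and let $\mathbb P_\theta$ be the resulting law of the dataset. Define the *erased dataset* by deleting the contents of the tags while keeping their positions.

Untagged examples have label $0$. For a tagged example with sign sum $\omega$, the labels $\theta\omega/2$ and $-\theta\omega/2$ are equally likely. So the law of the erased dataset depends on neither $\theta$ nor $\nu$. Let $\mathbb P_0$ be the law obtained by filling an erased dataset with independent uniform tags.

Condition on the erased dataset, and let $n_j$ count its tags at position $j$. Under $\mathbb P_\theta$, the $\nu_j$ are still independent and uniform. Each tag is uniform subject to its $\nu_j$-th entry being $y-\theta\omega/2$. The tags at different positions are independent, and those at position $j$ have likelihood ratio

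$$
Z_j=\frac1{N_j}\sum_{\nu=1}^{N_j}3^{n_j}\,\mathbf 1\{\text{all }n_j\text{ tags have the prescribed }\nu\text{-th entry}\}
$$

with respect to uniform tags. Under $\mathbb P_0$ the indicators are independent with mean $3^{-n_j}$. The $\chi^2$ divergence is therefore $\mathrm{Var}(Z_j)=(3^{n_j}-1)/N_j$.

The count $n_j$ is binomial with success probability at most $\eta\log N_j/\Lambda$. Hence $\mathbb E3^{n_j}\le\exp(2n\eta\log N_j/\Lambda)\le\sqrt{N_j}$. By the chain rule,

$$
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le\sum_jN_j^{-1/2}\le1/8 .
$$

Thus $\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le1/4$ for both signs, and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$. Every learner chooses the wrong sign with probability at least $1/4$ for some $(\theta,\nu)$. ∎

**Corollary 1.** Take $\delta=0.1$, so that $h_C\le\log(40mM_C)\le2\log M_C$. The upper bound follows from Theorem 1 and the trivial bound $2m$.

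For the lower bound, note that $1/7>0.1$ and that exact labels are admissible for every $\tau$. If $K\sum_C\log M_C\ge n$, part (b) gives order $m$. Otherwise, since $\tau\le1$, every minimum in Theorem 2 equals its second argument. The larger of the two lower bounds is at least half of their sum. ∎

### B.5 Proof of Proposition 2

Take the cliques $C_1=\{0,1\}$ and $C_2=\{0,2\}$, and let $N=\lceil e^K\rceil$. Under $p$ the variables are independent: $x_0$ is a uniform sign, $x_1$ is uniform on $\{\pm1\}^N$, and $x_2$ equals each of $\pm1$ with probability $1/K$ and is $0$ otherwise. The functions $x_0$, $x_{1,1},\dots,x_{1,N}$ and $\psi=\sqrt{K/2}\,x_2$ are orthonormal.

With $b=\sqrt{\log N}$ and $\epsilon=b/\sqrt n$, put

$$
\mathcal F_{C_1}=\{0\}\cup\{\epsilon(x_{1,j}-x_0):j\le N\},\qquad\mathcal F_{C_2}=\{-\epsilon\psi/4,\ \epsilon(x_0+\psi/4)\}.
$$

These functions are bounded by $1$ for large $n$. Let $f=-\epsilon\psi/4$, with standard Gaussian noise. The two policies in $\Pi$ fix $x_2=+1$ or $x_2=-1$ and draw the other variables from $p$. Then $K_{C_1}=1$ and $K_{C_2}=K$. Theorem 1 with $\delta=0.1$ gives regret $\lesssim\sqrt{K/n}$ for large $n$.

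Each model equals $f+\epsilon v$, where $v$ has one of four forms:

$$
0,\qquad x_{1,j}-x_0,\qquad x_0+\psi/2,\qquad x_{1,j}+\psi/2 .
$$

Its residual sum of squares minus that of $f$, divided by $b^2$, is $\|v\|_n^2-2\sqrt n\langle v,\xi\rangle_n/b$. As $n\to\infty$, these finitely many quantities converge jointly in law to $\|v\|_p^2-2Z(v)/b$. Here $Z$ is linear and takes independent standard Gaussian values on the orthonormal functions above.

As $N\to\infty$, we have $\max_jZ(x_{1,j})/b\to\sqrt2$ in probability. The minima over the four forms thus tend to $0$, $2-2\sqrt2$, $5/4$ and $5/4-2\sqrt2$. The last is strictly the smallest.

So, for large $K$ and then large $n$, least squares returns $\epsilon(x_{1,j}+\psi/4)$ for some $j$ with probability at least $0.9$. It then chooses $x_2=+1$, with regret $\frac\epsilon2\sqrt{K/2}\ge K/\sqrt{8n}$. ∎

### B.6 Proof of Theorem 3

Apply (3) with $t=2L$ to all the functions $g^2$, $g\in\mathcal G$, each of which is at most $4B^2$. The failure probability is at most $\delta^2/8$. So, with probability at least $1-\delta$, the element $g$ of Lemma 2 satisfies $\|g\|_p\lesssim(\tau+B)\sqrt{L/n}$.

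Let $s_C^2=\mathrm{Var}_p(g_C)$ and $\gamma=1-(m-1)\sigma$. Then

$$
\|g\|_p^2\ge\mathrm{Var}_p(g)\ge\sum_Cs_C^2-\sigma\sum_{C\ne C'}s_Cs_{C'}\ge\gamma\sum_Cs_C^2 .
$$

By Cauchy–Schwarz, $V_C\ge1$ and $\gamma\le1$,

$$
\mathbb E_\pi g=Pg+\sum_CP\Big[\frac{d\pi_C}{dp_C}(g_C-Pg_C)\Big]\le\|g\|_p+\sum_C\sqrt{V_C}\,s_C\le2\|g\|_p\sqrt{\frac{\sum_CV_C}\gamma}.
$$

This proves the bound. The impossibility claim follows from the construction for Proposition 1. There, differences of models are multiples of $x_j$, so they obey the same correlation bound $1/(m-1)$. ∎

### B.7 Proof of Theorem 4

Take $\mathcal F=\Phi^m$, so that $L\le mh$, and regard each $g\in\mathcal G$ as a list of $2m$ signed dictionary terms. Faces are now the subsets of scopes, and there are at most $2^k|\Phi|$ of them. Let $g^{[S]}$ be the sublist of terms whose scopes contain $S$, and let $a(S,g)$ be its length. As in (4), $\Delta_Sg$ is determined by $g^{[S]}$, and $|\Delta_Sg|\le2^{|S|}a(S,g)$.

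We change only the local tests. For $g\in\mathcal G_0$ with $a(S,g)\ge1$, use the test $(u_{S,g},\,a(S,g)h)$. Here $u_{S,g}$ is the shortest vector in the convex hull of $\{g'\in\mathcal G_0:g'^{[S]}=g^{[S]}\}$, evaluated on the sample.

For each face there are at most $(2|\Phi|)^a$ sublists of length $a$. So $f$ fails some local test with probability at most

$$
2\sum_{a\ge1}2^k|\Phi|(2|\Phi|)^ae^{-2ah}\le2\sum_{a\ge1}(\delta/16)^a\le\delta/4 .
$$

The proof of Lemma 2 now gives, with probability at least $1-\delta/2$, an element $g\in\mathcal G_0$ with $J(\pi)-J(\hat\pi)\le\mathbb E_\pi g$ and $\|u_{S,g}\|_n\le4\tau\sqrt{a(S,g)h/n}$.

Apply (2) with $t=3mh$ to the functions $\mathbf 1_{E_{g'}}$, $\tilde g'^{\,2}$, $w_S\tilde g'$ and $w_S^2$, over all $g'\in\mathcal G$ and all faces $S$. There are at most $3\cdot2^k|\Phi|^{2m+1}$ of them, so the failure probability is at most $\delta/2$.

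For a face with $a(S,g)\ge1$, the proof of Lemma 3 applies to every $g'\in\mathcal G_0$ with $g'^{[S]}=g^{[S]}$, with $K$ and $a(S,g)$ in place of $K_S$ and $|A(S)|$. Average over these $g'$, and bound $\|w_S\|_n$ by (3) and (5). Since $a(S,g)h\le t$, we obtain

$$
\mathbb E\Delta_Sg\lesssim a(S,g)\Big[2^{|S|}\tau\sqrt{Kh/n}+4^{|S|}(1+\tau)Kmh/n\Big].
$$

Faces with $a(S,g)=0$ contribute zero. Finally, $\sum_Sc^{|S|}a(S,g)\le2m(1+c)^k$ for $c>0$. Summing over faces, with $c=2$ and $c=4$, proves the theorem. ∎
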